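# Optimal rates for nonparametric $M$-estimation at the current state of an arbitrary stationary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a robust regression function from right censored data at the current value $X_0$ of a stationary covariate sequence in $\mathbb R^d$, using the $n$ preceding observations. The covariates may be arbitrarily dependent and their law may be singular. We assume a bounded Lipschitz score whose conditional mean given the past depends only on the current covariate, is Hölder of known order $\beta>0$ in it, and has a nondegenerate root. Censoring is i.i.d. and independent, with survival probability bounded below.

If the design is covered by $O(r^{-D})$ balls of radius $r$, an $M$-estimator with explicit weights attains the minimax rate $n^{-\beta/(2\beta+D)}$ of independent sampling, with no logarithmic loss. Its error is almost surely $o(r_n)$ for every nonincreasing $(r_n)$ with $\sum n^{-2}r_n^{-2-D/\beta}<\infty$. For non-integer $\beta$, no estimator can improve on this test. Without noise the rate is $n^{-\beta/D}$, as predicted by Farmer and Sidorowich for chaotic time series. The main tool is an extrapolation theorem valid along every sequence of points.

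## 1 Introduction

Let $X$ be a covariate in $\mathbb R^d$ and $T$ a lifetime. Given a score $\psi$, the $\psi$-regression $\theta_\psi(x)$ is the root in $t$ of
$$\mathbb E[\psi(T-t)\mid X=x]=0 .$$
Kernel estimators of $\theta_\psi$ were studied by Härdle (1984) for independent data, and by Collomb and Härdle (1986) and Boente and Fraiman (1989) for mixing data. Chaouch, Laïb and Ould Saïd (2016), building on Laïb and Louani (2011), treat censored ergodic data. Their aim is a theory that needs neither mixing nor densities and therefore applies to chaotic models.

Their conditions (A1)–(A2), however, require the conditional probability of a ball of radius $r$, given the past, to be proportional to $r^d$. For a deterministic system this probability is $0$ or $1$. In their simulation design the conditional law has two atoms. Other results for singular designs rely on independence or mixing (Lu 1999; Kpotufe 2011; Schafgans and Zinde-Walsh 2026). This leaves the question of what can be guaranteed when the design is only known to be stationary.

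At a point $x$ fixed in advance no polynomial rate is possible. The time an ergodic sequence takes to come within $r$ of $x$ can exceed every power of $1/r$ (Galatolo and Peterlongo 2010). A forecaster needs $\theta_\psi$ at the *current* covariate, and we adopt this point of view, as in Ornstein (1978). The rate conjectured for this problem goes back to Farmer and Sidorowich (1987). They argued heuristically that approximation of order $\beta$ should forecast a noise-free orbit on an attractor of dimension $D$ with error $n^{-\beta/D}$.

For $\beta\le1$ it suffices to find close neighbours in the past. Quantitative recurrence provides them (Boshernitzan 1993; Barreira and Saussol 2001). Regression bounds of this order for arbitrary designs are due to Kulkarni and Posner (1995) and Kpotufe and Orabona (2013); see also Delattre and Gaïffas (2011). For $\beta>1$ closeness is not enough, because the past neighbours may lie near a hyperplane or an algebraic surface which the sequence keeps leaving.

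Two existing methods address higher orders.

- The determinant argument of Lai and Wei (1982), applied to local polynomials, counts such departures at the cost of a logarithm. A related count is the eluder dimension of Russo and Van Roy (2013). Section 4.3 shows that stable formulas confined to a window cannot avoid this logarithm.
- Aggregation over a net of the Hölder ball gives time-averaged least squares bounds for uncensored data, in terms of the entropy on the whole design space (Yang and Barron 1999; Rakhlin and Sridharan 2014; Gaillard and Gerchinovitz 2015). These bounds are global, and they give no confidence interval for a single forecast.

We prove a recurrence theorem of every order (Theorem 3.2). Along any sequence, the value of a $\beta$-smooth function at the next point is, up to $O(b^\beta)$, a bounded combination of boundedly many earlier values. There are only a bounded number of exceptions per occupied dyadic cube of side at least $b$. Formulas with boundedly many terms are familiar from the extension theory of Fefferman (2005), which concerns a fixed finite set. What is new here is the sharp count of the times at which they are inaccurate.

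For stationary designs this gives the Farmer–Sidorowich rate. Under the model assumptions of Section 3 it also gives the independent-sampling rate for censored $M$-estimation, with almost sure rates and confidence intervals governed by the local dimension. For non-integer $\beta$ we determine exactly which almost sure rates are attainable. The classical rate $(\log n/n)^{\beta/(2\beta+d)}$ just fails, for every estimator.

Section 2 defines the estimator. Section 3 contains the assumptions and results, Section 4 examples, and Section 5 the proofs.

## 2 Robust forecasting with censored data

We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$, where $C_i$ is a censoring time with survival function $\overline G$. We keep the synthetic scores of Chaouch, Laïb and Ould Saïd (2016) and replace their kernel weights.

Let $\|\cdot\|$ be the sup norm on $\mathbb R^d$. Fix $\beta>0$ and put $q=\lceil\beta\rceil-1$. Let $\mathcal P$ be the space of polynomials of degree at most $q$, and let $p=\dim\mathcal P$. For $f\in C^q(\mathbb R^d)$, let $J_xf\in\mathcal P$ be its Taylor polynomial at $x$. Let $\|f\|_\beta$ be the least $L$ such that
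$$|f(x)|\le L,\qquad |f(y)-J_xf(y)|\le L\|y-x\|^\beta\qquad\text{whenever }\|y-x\|\le1. \tag{2.1}$$
It is at most a constant times the usual Hölder norm.

### 2.1 The weights

Fix a scale $b\in\mathbb B=\{1/2,1/4,\dots\}$ and batch sizes $1\le n_1\le n_2\le\cdots$ with $n_{k+1}\le2n_k$. A *cube* is a half-open dyadic cube $Q$ with side $h(Q)\in[b,1]$. On the dual space $\mathcal P^*$ define the norms
$$|\ell|_Q=(h(Q)/b)^\beta\,\sup\{|\ell(P)|:P\in\mathcal P,\ \sup_Q|P|\le1\}.$$
The evaluation $\mathrm{ev}_x$ at $x\in Q$ has norm $(h(Q)/b)^\beta$.

A polynomial bounded by $1$ on $Q$ is $O((h(Q')/h(Q))^q)$ on $Q'\supset Q$. Since $q<\beta$, there is a constant $A=A(d,\beta)\ge2^\beta$ such that
$$|\ell|_Q\le A|\ell|_{Q'}\ \text{ if }Q\subset Q',\qquad |\ell|_{Q'}\le A|\ell|_Q\ \text{ if }Q'\text{ is the parent of }Q. \tag{2.2}$$
For each $Q$, split the unit ball of $|\cdot|_Q$ into at most $(1+8A)^p$ Borel *cells* of diameter at most $1/(2A)$. A *bin* is a triple consisting of a stage $s\ge1$, a cube, and a cell for that cube.

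Given $x_1,x_2,\dots\in\mathbb R^d$, we treat the indices in order. For index $i$, start with $s=1$ and $V_0=\{0\}\subset\mathcal P^*$.

1. Let $Q_{i,s}$ be the largest cube $Q\ni x_i$ for which $\mathrm{ev}_{x_i}+V_{s-1}$ has an element with $|\ell|_Q\le1$. Let $\ell_{i,s}$ be such an element, say the shortest for a fixed Euclidean structure. Write
$$\ell_{i,s}=\mathrm{ev}_{x_i}-\sum_{r<s}c_{i,s,r}\,v_{i,r}.$$
2. If $h(Q_{i,s})=1$, call $i$ *resolved*, set $s(i)=s$, and stop.
3. Otherwise $i$ joins the bin given by $s$, $Q_{i,s}$ and the cell of $\ell_{i,s}$. The indices joining a bin are grouped, in order of arrival, into *batches* of sizes $n_1,n_2,\dots$. If $i$ falls in the first batch, call it *unresolved* and stop.
4. Otherwise let $B_{i,s}$ be the batch just before that of $i$. Let $v_{i,s}$ be the mean of $\ell_{j,s}$ over $j\in B_{i,s}$. Put $V_s=V_{s-1}+\mathbb Rv_{i,s}$ and return to step 1 with $s+1$.

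Lemma 5.1 shows that the procedure stops. For a sequence $z=(z_j)$ of numbers or vectors, define recursively
$$R_{i,s}z=z_i-\sum_{r<s}\frac{c_{i,s,r}}{|B_{i,r}|}\sum_{j\in B_{i,r}}R_{j,r}z. \tag{2.3}$$
For resolved $i$, put $W_i^bz=z_i-R_{i,s(i)}z$. This is a linear combination of $z_1,\dots,z_{i-1}$ whose coefficients depend only on $x_1,\dots,x_i$.

### 2.2 The estimator

Apply this construction to $X_1,X_2,\dots$ at every scale $b\in\mathbb B$, with $n_k=k\lceil b^{-2\beta}\rceil$. Index $i$ can be resolved only if $b^{-2\beta}<i$. Let $b_i$ be the smallest scale at which it is resolved. If there is none, put $b_i=1$ and $W_i^1=0$.

The Kaplan–Meier estimator of $\overline G$ from the first $k$ observations is
$$\overline G_k(y)=\prod_{j\le k:\ \delta_j=0,\ Y_j\le y}\Big(1-\frac1{\#\{l\le k:Y_l\ge Y_j\}}\Big).$$
For $t$ in a compact interval $\Theta$, and with $0/0=0$, set
$$\widehat\Psi_i(t)=W_i^{b_i}\Big(\frac{\delta_j\,\psi(Y_j-t)}{\overline G_{i-1}(Y_j)}\Big)_{j<i}.$$
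The *sequential forecast* $\widetilde\theta_i$ is the smallest minimiser of $|\widehat\Psi_i|$ on $\Theta$.

A stationary sequence can be indexed by $\mathbb Z$. Let $\widetilde\theta^{(k)}$ and $b^{(k)}$ be the forecast and the scale obtained at time $0$ when the procedure is started at time $1-k$. Our estimator of $\theta_\psi(X_0)$ is the lower median
$$\widehat\theta_n=\operatorname{med}\big(\widetilde\theta^{(1)},\dots,\widetilde\theta^{(m)}\big),\qquad m=2^{\lfloor\log_2n\rfloor}. \tag{2.4}$$
It requires no knowledge of the law of the design.

## 3 Main results

Let $\mathcal G_{i-1}$ be generated by $X_i$ and $(X_j,T_j)_{1\le j<i}$. Let $S$ be a Borel set containing every $X_i$ almost surely. We use the following assumptions.

**(H0)** The $C_i$ are i.i.d. and independent of the sequence $(X_i,T_i)$. The function $\overline G$ is continuous, and $\overline G(T_i)\ge g_0>0$ almost surely.

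**(H1)** The score $\psi$ is bounded and Lipschitz. There is a function $\Psi$ on $\mathbb R^d\times\Theta$, continuous in $t$, such that $\mathbb E[\psi(T_i-t)\mid\mathcal G_{i-1}]=\Psi(X_i,t)$ for all $i\ge1$ and $t\in\Theta$.

**(H2)** $\|\Psi(\cdot,t)\|_\beta\le L$ for all $t\in\Theta$.

**(H3)** For $x\in S$, the function $\Psi(x,\cdot)$ has a root $\theta_\psi(x)\in\Theta$, and $|\Psi(x,t)|\ge\gamma|t-\theta_\psi(x)|$ on $\Theta$, with $\gamma>0$.

For $E\subset\mathbb R^d$, let $M(E,b)$ be the number of dyadic cubes of side in $[b,1]$ that meet $E$. For $D>0$, some results use the covering condition

**(C$_D$)** $M(S,b)\le A_0b^{-D}$ for all $b\in\mathbb B$.

For a stationary design with marginal law $\mu$, put
$$F_D=\Big\{x:\liminf_{r\to0}r^{-D}\mu\{y:\|y-x\|\le r\}>0\Big\}.$$
The constant $K_0$ depends only on $d$ and $\beta$. The letter $K$ denotes constants that may also depend on $L,\gamma,g_0,\psi,\Theta$. Any further dependence is indicated.

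**Remark 3.1.** Condition (H1) corresponds to (A6)(i) of Chaouch, Laïb and Ould Saïd (2016). It allows the covariates to depend on earlier lifetimes. Nothing replaces their (A1)–(A2). The set $F_D$ contains every point at which the upper local dimension of $\mu$ is less than $D$. By differentiation of measures, $\mu(F_d)=1$ for every $\mu$.

### 3.1 Recurrence of arbitrary order

**Theorem 3.2.** *Let $x_1,x_2,\dots$ be any sequence in $\mathbb R^d$, and let $b\in\mathbb B$. There is a set $U$ of indices with the following properties.*

*(i) For every $E\subset\mathbb R^d$, $\ \#\{i\in U:x_i\in E\}\le K_0M(E,b)$.*

*(ii) For $i\notin U$ there are weights $w_{ij}$, $j<i$, determined by $x_1,\dots,x_i$, such that*
$$\Big|f(x_i)-\sum_{j<i}w_{ij}f(x_j)\Big|\le K_0\|f\|_\beta\,b^\beta\qquad\text{for all }f.$$
*Fewer than $2^p$ of these weights are nonzero, and $\sum_j|w_{ij}|\le K_0$.*

For a stationary sequence define
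$$e_n=\min_w\ \sup_{\|f\|_\beta\le1}\Big|f(X_0)-\sum_{j=1}^nw_jf(X_{-j})\Big|,$$
where $w$ has fewer than $2^p$ nonzero entries and $\sum|w_j|\le K_0$.

**Corollary 3.3.** *For every stationary sequence in $\mathbb R^d$, every Borel set $E$ and every $b\in\mathbb B$,*
$$\mathbb P(X_0\in E,\ e_n>K_0b^\beta)\le K_0M(E,b)/n. \tag{3.1}$$
*On the event $\{X_0\in F_D\}$ we have $e_n=O_{\mathbb P}(n^{-\beta/D})$. On the same event, $e_n=o(r_n)$ almost surely whenever $(r_n)$ is positive, nonincreasing and $\sum n^{-2}r_n^{-D/\beta}<\infty$.*

### 3.2 Consistency with rate

The first result does not require stationarity.

**Theorem 3.4.** *Assume (H0)–(H3). There is a constant $K$ with the following property. Given $b\in\mathbb B$ and $\lambda\ge2$, call $i$ bad if $b_i>b$ or $|\widetilde\theta_i-\theta_\psi(X_i)|>K\lambda b^\beta$. Then for all $n$, all Borel sets $E$ and all $\kappa>0$,*
$$\mathbb E\,\#\{i\le n:\ i\text{ is bad},\ X_i\in E\}\le Kb^{-2\beta}M(E,b)+K_\kappa\lambda^{-\kappa}\min\{n,\ b^{-2\beta}M(S,b)\}. \tag{3.2}$$

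Under (C$_D$), the expected number of errors larger than $\eta$, over all time, is therefore $O(\eta^{-2-D/\beta})$.

**Theorem 3.5.** *Assume (H0)–(H3), and let $(X_i,T_i)$ be stationary. Put $\Delta_n=|\widehat\theta_n-\theta_\psi(X_0)|$.*

*(i) Under (C$_D$), for all $n\ge1$ and $\eta>0$,*
$$\mathbb P(\Delta_n>\eta)\le\frac{K_{A_0,D}}{n\,\eta^{2+D/\beta}},\qquad \mathbb E\Delta_n^2\le K_{A_0,D}\,n^{-2\beta/(2\beta+D)}.$$
*Moreover $\Delta_n=o(r_n)$ almost surely for every positive nonincreasing sequence with*
$$\sum_nn^{-2}r_n^{-2-D/\beta}<\infty. \tag{3.3}$$

*(ii) Without any condition on $S$, the following holds on $\{X_0\in F_D\}$ for all $D,\varepsilon>0$:*
$$\Delta_n=O_{\mathbb P}\big(n^{-\beta/(2\beta+D)}\big),\qquad \Delta_n=O_{a.s.}\Big(\big((\log n)^{1+\varepsilon}/n\big)^{\beta/(2\beta+D)}\Big).$$

### 3.3 Optimality

Consider two experiments, indexed by the functions $f$ with $\|f\|_\beta\le1/4$.

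- In the *noisy* experiment, given the design, the $T_i$ are independent Bernoulli variables with means $\frac12+f(X_i)$. Here we put $a=2+D/\beta$.
- In the *noise-free* experiment, $T_i=f(X_i)$. Here we put $a=D/\beta$.

The noisy experiment satisfies (H0)–(H3) with $\psi(u)=\max(-1,\min(u,1))$, $\Theta=[0,1]$, $C_i$ uniform on $[2,3]$, and $\theta_\psi=\frac12+f$. An estimator $\widehat f_n$ is any measurable function of $X_0$ and $(X_{-j},T_{-j})_{1\le j\le n}$.

**Theorem 3.6.** *Let $0<D\le d$. There are $c>0$ and a law $\mu$ on $[0,1]^d$, uniform if $D=d$, whose support satisfies (C$_D$) and lies in $F_D$, such that the following holds in both experiments.*

*(i) For the i.i.d. design with law $\mu$, every estimator satisfies*
$$\sup_f\mathbb P\big(|\widehat f_n-f(X_0)|\ge cn^{-1/a}\big)\ge c.$$

*(ii) Suppose that $\beta$ is not an integer. Let $(r_n)$ be positive and nonincreasing with $\sum n^{-2}r_n^{-a}=\infty$. Then there is a stationary ergodic design with marginal $\mu$ such that, for every sequence of estimators, some $f$ satisfies*
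$$\mathbb P\Big(\limsup_n\,|\widehat f_n-f(X_0)|/r_n=\infty\Big)\ge c.$$

Part (i) is a lower bound of the classical type (Stone 1982), included for completeness. With Theorem 3.5 it shows that, over designs satisfying (C$_D$), independent sampling is least favourable in mean square up to a constant. Part (ii) shows that the two series tests are exact for non-integer $\beta$. For $r_n=(\log n/n)^{\beta/(2\beta+D)}$, the series (3.3) is $\sum1/(n\log n)$, which diverges.

### 3.4 Confidence intervals

Fix $\varepsilon,u>0$ and put $H(b)=u\,b^\beta(\log_2(2/b))^\varepsilon$. With $m$ as in (2.4), define
$$I_n=\Big[\operatorname*{med}_{k\le m}\big(\widetilde\theta^{(k)}-H(b^{(k)})\big),\ \operatorname*{med}_{k\le m}\big(\widetilde\theta^{(k)}+H(b^{(k)})\big)\Big].$$

**Theorem 3.7.** *Assume (H0)–(H3) and stationarity. For all $n\ge1$, $\kappa>0$ and $u\ge K$,*
$$\mathbb P(\theta_\psi(X_0)\notin I_n)\le K_{\kappa,\varepsilon}\,u^{-\kappa}.$$
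*On $\{X_0\in F_D\}$, the length of $I_n$ is $O_{\mathbb P}\big(n^{-\beta/(2\beta+D)}(\log n)^\varepsilon\big)$.*

Calibrating $u$ requires the constants in (H0)–(H3), but nothing about the design. The interval is conservative, and we claim no limit law.

For estimation alone, these constants and $\beta$ may be unknown. Fix $0<\beta_1<\beta_2$ and let $k=\lfloor\log_2n\rfloor$. Compute $I_n$ with $u=k^\varepsilon$ for each exponent $\beta_1,\beta_1+1/k,\dots$ not exceeding $\beta_2$. Intersect these intervals in that order for as long as the intersection is nonempty, and let $\check\theta_n$ be its midpoint. This selection rule is due to Lepski (1990) and Goldenshluger and Nemirovski (1997).

**Corollary 3.8.** *Assume stationarity and (H0)–(H3) for some $\beta\in[\beta_1,\beta_2]$. Almost surely on $\{X_0\in F_D\}$,*
$$|\check\theta_n-\theta_\psi(X_0)|=O\big((\log n)^{3\varepsilon}(\log n/n)^{\beta/(2\beta+D)}\big).$$

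## 4 Examples

### 4.1 The Bernoulli autoregression

Chaouch, Laïb and Ould Saïd (2016) simulate $X_i=0.4X_{i-1}+\eta_i$ with fair Bernoulli innovations. They use a smooth regression function, Gaussian errors, exponential censoring and $\psi(u)=u/\sqrt{1+u^2}$.

The stationary design lives on a Cantor set satisfying (C$_D$) with $D=\log2/\log2.5\approx0.756$. Cap the lifetimes at a fixed horizon, cut the regression function off smoothly away from the support, and take $\Theta$ large. Then (H0)–(H3) hold for every $\beta$. Theorem 3.5 gives a root mean square error of order $n^{-0.42}$ for $\beta=2$, and the exponent tends to $1/2$ as $\beta$ grows.

### 4.2 Deterministic dynamics

Let $X_{i+1}=\tau(X_i)$, where the coordinates of $\tau$ have finite norm (2.1). The weights defining $e_n$ give the forecast $\sum_jw_jX_{1-j}$ of $X_1$.

For any invariant law, its error is $O_{\mathbb P}(n^{-\beta/D})$ on $\{X_0\in F_D\}$. If the local dimension equals $D>0$ almost everywhere, the error is almost surely at most $n^{-\beta/D+o(1)}$. This is the sample size exponent of Farmer and Sidorowich, and it needs no hyperbolicity or decay of correlations.

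### 4.3 Why distant observations are needed

Take $d=\beta=2$, $R\ge1$ and $\Lambda\ge2K_0$. List the points
$$(2Rbk,\ \Lambda^jb^2),\qquad 0\le k<\frac1{2Rb},\quad j\ge1,\quad \Lambda^jb\le1,$$
by increasing $j$. Their number is of order $b^{-1}\log(1/b)$, and they meet $O(b^{-1})$ cubes.

Consider a formula with $\sum|w_j|\le K_0$ that uses only earlier points within distance $Rb$. For the second coordinate function it errs by at least $\Lambda b^2/2$ at *every* point, and $\Lambda$ may be arbitrarily large. Theorem 3.2 has only $O(b^{-1})$ exceptions, because it borrows differences observed far away.

## 5 Proofs

We begin with two deterministic lemmas on the construction of Section 2.1.

**Lemma 5.1.** *Each index joins bins only at stages $s\le p$. There is $K_1=K_1(d,\beta)$ such that $\sum_r|c_{i,s,r}|\le K_1$ for all $i$ and $s$.*

**Proof.** We drop the index $i$. The cubes $Q_s$ increase with $s$, because the spaces $V_s$ do.

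Suppose that step 4 is reached at stage $s$. By maximality of $Q_s$, the distance from $\mathrm{ev}_x$ to $V_{s-1}$ exceeds $1$ in the norm of the parent of $Q_s$. By (2.2), it exceeds $1/A$ in $|\cdot|_{Q_s}$. The same is true of $\ell_s$, which differs from $\mathrm{ev}_x$ by an element of $V_{s-1}$. Since $v_s$ is a mean of elements of the cell of $\ell_s$,
$$|v_s|_{Q_s}\le1,\qquad \operatorname{dist}_{Q_s}(v_s,V_{s-1})\ge\frac1{2A}. \tag{5.1}$$
Hence $\dim V_s=s$. If stage $p+1$ is reached, then $V_p=\mathcal P^*$ and the index is resolved.

We claim that there are constants $\alpha_s$, depending only on $A$ and $s$, such that
$$\sum_{r\le s}|y_r|\le\alpha_s|v|_{Q_s}\qquad\text{for all }v=\sum_{r\le s}y_rv_r. \tag{5.2}$$
By (5.1), $|y_s|\le2A|v|_{Q_s}$, which settles $s=1$. For $s>1$, (2.2) gives
$$|v-y_sv_s|_{Q_{s-1}}\le A(1+2A)|v|_{Q_s}.$$
So (5.2) follows by induction, with $\alpha_s=2A+A(1+2A)\alpha_{s-1}$.

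Finally, $\ell_1=\mathrm{ev}_x$, $\ \ell_s-\ell_{s+1}\in V_s$, and $|\ell_s-\ell_{s+1}|_{Q_s}\le1+A$ by (2.2). Summing (5.2) over these differences proves the lemma with $K_1=(1+A)\sum_{s\le p}\alpha_s$. ∎

For a complete batch $B$, write $\bar z_B$ for the mean of $z_j$ over $j\in B$. Batches of different bins are regarded as different.

**Lemma 5.2.** *There is $K_0=K_0(d,\beta)$ with the following properties.*

*(a) Each cube carries at most $K_0$ bins that can be used. At most $K_0n_1M(E,b)$ unresolved indices have $x_i\in E$.*

*(b) If $i$ is resolved and $z_j=f(x_j)$, then $|f(x_i)-W_i^bz|\le K_0\|f\|_\beta b^\beta$.*

*(c) If $i$ is resolved, then $W_i^bz=\sum_Ba_{iB}\bar z_B$, a sum over batches completed before $i$. The coefficients depend only on the design, and*
$$\sum_B|a_{iB}|\le K_0,\qquad \sum_i|a_{iB}|\le K_0|B|.$$

**Proof.** (a) By Lemma 5.1 there are at most $p(1+8A)^p$ usable bins per cube. An unresolved index $i$ lies in the first batch of a bin whose cube contains $x_i$.

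(b) We may assume $\|f\|_\beta=1$. If $x,x'\in Q$, then (2.1) gives $\sup_Q|J_xf-J_{x'}f|\le2h(Q)^\beta$. Therefore
$$|\ell(J_xf-J_{x'}f)|\le2b^\beta|\ell|_Q. \tag{5.3}$$

Put $\omega_{i,s}=R_{i,s}z-\ell_{i,s}(J_{x_i}f)$. Since $f(x_i)=\mathrm{ev}_{x_i}(J_{x_i}f)$, formula (2.3) gives
$$\omega_{i,s}=-\sum_{r<s}\frac{c_{i,s,r}}{|B_{i,r}|}\sum_{j\in B_{i,r}}\big[\omega_{j,r}+\ell_{j,r}(J_{x_j}f-J_{x_i}f)\big].$$
In each term, $x_i$ and $x_j$ lie in the same cube $Q_{j,r}$, and $|\ell_{j,r}|_{Q_{j,r}}\le1$. By (5.3) and induction, $|\omega_{i,s}|\le t_sb^\beta$, where $t_1=0$ and $t_s=K_1(t_{s-1}+2)$.

At the last stage $s=s(i)\le p+1$ the cube has side $1$, and $|J_{x_i}f|\le2$ on it. So $|\ell_{i,s}(J_{x_i}f)|\le2b^\beta$, and
$$|f(x_i)-W_i^bz|=|R_{i,s}z|\le(t_{p+1}+2)b^\beta.$$

(c) For a complete batch $B$ of stage $s$, let $\bar R_B$ be the mean of $R_{j,s}z$ over $j\in B$. Averaging (2.3) gives $\bar R=\bar z-\Gamma\bar R$, where
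$$\Gamma_{BB'}=\frac1{|B|}\sum_{j\in B}\sum_{r<s}c_{j,s,r}\mathbf 1\{B_{j,r}=B'\}.$$
This matrix lowers the stage, so $\Gamma^p=0$.

A batch $B'$ is used only by the members of the next batch in its bin. There are at most $2|B'|$ of them, and each belongs to at most $p$ batches. Hence
$$\sum_{B'}|\Gamma_{BB'}|\le K_1,\qquad \sum_B|B|\,|\Gamma_{BB'}|\le2pK_1|B'|.$$
In the same way, $W_i^bz=\sum_B\Gamma^0_{iB}\bar R_B$ with $\sum_B|\Gamma^0_{iB}|\le K_1$ and $\sum_i|\Gamma^0_{iB}|\le2K_1|B|$. The matrix $(a_{iB})=\Gamma^0\sum_{k<p}(-\Gamma)^k$ therefore satisfies (c). ∎

The next lemma controls the Kaplan–Meier weights without any assumption on the dependence of the lifetimes.

**Lemma 5.3.** *Assume (H0), and condition on the whole sequence $(X_j,T_j)$. For a nonempty set $B\subset\{1,\dots,i-1\}$, put*
$$\pi_{iB}=\frac1{|B|}\sum_{j\in B}\delta_j\Big|\frac1{\overline G_{i-1}(T_j)}-\frac1{\overline G(T_j)}\Big|.$$
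*Then $\mathbb E\,\pi_{iB}^\kappa\le K_\kappa|B|^{-\kappa/2}$ for every $\kappa\ge1$.*

**Proof.** Fix $j\in B$. Let $\nu_j=\#\{l<i:T_l\ge T_j\}$ and $\overline Y(y)=\#\{l<i:Y_l\ge y\}$. The process counting observed censoring times has compensator $\int\overline Y\,d(-\log\overline G)$. Let $\Xi$ be the compensated martingale.

On the event $\{\overline Y(T_j)\ge g_0\nu_j/2\}$, the Duhamel identity (Gill 1983) reads
$$1-\frac{\overline G_{i-1}(T_j)}{\overline G(T_j)}=\int_{-\infty}^{T_j}\frac{\overline G_{i-1}(y-)}{\overline G(y)}\,\frac{\mathbf 1\{\overline Y(y)\ge g_0\nu_j/2\}}{\overline Y(y)}\,d\Xi(y).$$
The jumps occur at distinct values of $\overline Y$. So the quadratic variation of the integral is at most $g_0^{-2}\sum_{k\ge g_0\nu_j/2}k^{-2}\le K/\nu_j$. The complementary event has probability at most $e^{-g_0^2\nu_j/2}$ by Hoeffding's inequality, and the left side is always bounded by $1/g_0$. The Burkholder–Davis–Gundy inequality now gives
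$$\mathbb E\Big|1-\frac{\overline G_{i-1}(T_j)}{\overline G(T_j)}\Big|^{2\kappa}\le K_\kappa\nu_j^{-\kappa}. \tag{5.4}$$

Let $\overline Y'$ count the individuals at risk other than $j$. Let $\Pi(y)$ be the product of $1+1/\overline Y'$ over their observed censoring times up to $y$. If $\delta_j=1$, then $1/\overline G_{i-1}(T_j)=\Pi(T_j)$. Since $k[(1+1/k)^{2\kappa}-1]\le4^\kappa$ for $k\ge1$, the process $\Pi^{2\kappa}\overline G^{\,4^\kappa}$ is a supermartingale. Hence $\mathbb E\,\Pi(T_j)^{2\kappa}\le K_\kappa$.

By (5.4) and the Cauchy–Schwarz inequality, the $j$th summand of $\pi_{iB}$ has $L^\kappa$ norm at most $K_\kappa\nu_j^{-1/2}$. The $r$th largest lifetime in $B$ has $\nu_j\ge r$. Minkowski's inequality completes the proof. ∎

Let $\mathbb H$ be the Sobolev space $H^1(\Theta)$, whose norm dominates the sup norm up to a constant. Put
$$\epsilon_j(t)=\frac{\delta_j\psi(Y_j-t)}{\overline G(Y_j)}-\Psi(X_j,t).$$
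By (H0) and (H1), the $\epsilon_j$ are $\mathbb H$-valued martingale differences for the filtration $\mathcal G_j\vee\sigma(C_1,\dots,C_j)$. They satisfy $\|\epsilon_j\|_{\mathbb H}\le\sigma$ for a constant $\sigma\le K$.

For the batches of Section 2.2 at scale $b$, define
$$Z_i^b=\sum_B|a_{iB}|\big(\sigma^{-1}\|\bar\epsilon_B\|_{\mathbb H}+\pi_{iB}\big)$$
if $i$ is resolved at that scale, and $Z_i^b=0$ otherwise.

**Lemma 5.4.** *Assume (H0) and (H1). For $b\in\mathbb B$, $\lambda\ge2$ and $\kappa>0$,*
$$\mathbb E\,\#\{i\le n:Z_i^b>3K_0\lambda b^\beta\}\le K_\kappa\lambda^{-\kappa}\min\{n,\ b^{-2\beta}M(S,b)\}.$$

**Proof.** We may take $\kappa\ge6$ and, after rescaling the $\epsilon_j$, $\sigma=1$. Put $N=\lceil b^{-2\beta}\rceil$, $M=M(S,b)$ and $\eta=\lambda/\sqrt N\le\lambda b^\beta$. By Lemma 5.2(c), the number of indices in question is at most
$$\frac1\eta\sum_B|B|\big(\|\bar\epsilon_B\|_{\mathbb H}-\eta\big)_++\frac1{K_0\eta}\sum_{i\le n}\sum_B|a_{iB}|(\pi_{iB}-\eta)_+, \tag{5.5}$$
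where $B$ runs over the batches completed by time $n$.

*The first sum.* We use the hyperbolic cosine method of Pinelis (1994). Let $s\in\mathbb H$ be fixed and let $\epsilon$ be centred with $\|\epsilon\|_{\mathbb H}\le1$. Then $\|s+\epsilon\|_{\mathbb H}^2\le\|s\|_{\mathbb H}^2+2\langle s,\epsilon\rangle+1$. The function $y\mapsto\cosh(\eta\sqrt y)$ is convex and increasing. Comparing $\langle s,\epsilon\rangle$ with the symmetric variable $\pm\|s\|_{\mathbb H}$ gives
$$\mathbb E\cosh(\eta\|s+\epsilon\|_{\mathbb H})\le\cosh(\eta\|s\|_{\mathbb H})\cosh\eta\le\cosh(\eta\|s\|_{\mathbb H})\,e^{\eta^2/2}.$$

Consider the $k$th batch $B$ of every bin, complete or not. Let $m_B$ be its current size and $\Sigma_B$ the current sum of its $\epsilon_j$. Whether $j$ joins $B$ is determined by $X_1,\dots,X_j$, so it is predictable. Consequently
$$\sum_B\big[\cosh(\eta\|\Sigma_B\|_{\mathbb H})\,e^{-\eta^2m_B/2}-1\big]$$
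is a supermartingale started at $0$. At time $n$ this gives
$$\mathbb E\sum_B\big[\cosh(\eta\|\Sigma_B\|_{\mathbb H})-1\big]e^{-\eta^2m_B/2}\le\mathbb E\sum_B\big(1-e^{-\eta^2m_B/2}\big)\le\min\{pn\eta^2,K_0M\}.$$

A complete $k$th batch has $\eta^2|B|=\lambda^2k$. Also, $(y-\lambda^2k)_+\le4e^{-\lambda^2k}(\cosh y-1)$ for all $y\ge0$. Apply this with $y=\eta\|\Sigma_B\|_{\mathbb H}$. The $k$th batches then contribute at most
$$4\eta^{-2}e^{-\lambda^2k/2}\min\{pn\eta^2,K_0M\}\le Ke^{-\lambda^2k/2}\min\{n,NM\}$$
to the expectation of the first term of (5.5). Summing over $k\ge1$ gives a bound of the required form.

*The second sum.* Given $(X_j,T_j)_j$, the batches and the $a_{iB}$ are fixed. For a $k$th batch, Lemma 5.3 gives
$$\mathbb E(\pi_{iB}-\eta)_+\le\eta^{1-\kappa}\,\mathbb E\pi_{iB}^\kappa\le K_\kappa\eta\,(\lambda^2k)^{-\kappa/2}.$$
By Lemma 5.2(c), the conditional expectation of the second term is at most $K_\kappa\lambda^{-\kappa}\sum_B|B|k_B^{-\kappa/2}$, where $k_B$ is the position of $B$ in its bin. This last sum is at most $pn$. It is also at most $K_0MN\sum_kk^{1-\kappa/2}$. Since $N\le2b^{-2\beta}$, the lemma follows. ∎

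We also record a covering bound. For $c>0$, let $E_c$ be the set of $x$ such that $\mu\{y:\|y-x\|\le r\}\ge cr^D$ for all $r\le1$. These sets increase to $F_D$ as $c\downarrow0$. If a dyadic cube of side $h\le1$ meets $E_c$, its closed triple has mass at least $ch^D$. The triples have bounded overlap, so summing over $h$ gives
$$M(E_c,b)\le K_{c,D}\,b^{-D}. \tag{5.6}$$

**Proof of Theorem 3.2.** Take $n_k=1$ for all $k$, and let $U$ be the set of unresolved indices. By induction in (2.3), $R_{i,s}z$ involves at most $2^{s-1}$ entries of $z$, one of which is $z_i$. Since $s(i)\le p+1$, the result follows from Lemma 5.2. ∎

**Proof of Corollary 3.3.** The sequence $(e_n)$ is nonincreasing. Apply Theorem 3.2 to $X_1,X_2,\dots$. By stationarity,
$$n\,\mathbb P(X_0\in E,\ e_n>K_0b^\beta)\le\sum_{i=1}^n\mathbb P(X_i\in E,\ i\in U)\le K_0M(E,b).$$
This is (3.1). With (5.6) and $e_n\le1$, it yields
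$$\mathbb P(X_0\in E_c,\ e_n>\eta)\le K_{c,D}\,\eta^{-D/\beta}/n\qquad(\eta>0).$$
Letting $c\downarrow0$ gives the bound in probability.

For nonincreasing $(r_n)$ and any $a>0$,
$$\sum_k2^{-k}r_{2^{k+1}}^{-a}\le8\sum_nn^{-2}r_n^{-a}. \tag{5.7}$$
Apply the Borel–Cantelli lemma with $n=2^k$ and $\eta=\varepsilon r_{2^{k+1}}$. Monotonicity of $e_n$ and $r_n$ covers the intermediate $n$. Finally let $\varepsilon$ and $c$ tend to $0$. ∎

**Proof of Theorem 3.4.** Suppose $b_i<1$. Split $\widehat\Psi_i(t)-\Psi(X_i,t)$ into the extrapolation error for $\Psi(\cdot,t)$, the contribution of the $\epsilon_j$, and the effect of estimating $\overline G$. Lemma 5.2(b) and (c) give
$$\sup_{t\in\Theta}|\widehat\Psi_i(t)-\Psi(X_i,t)|\le K\big(b_i^\beta+Z_i^{b_i}\big).$$
Since $\widetilde\theta_i$ minimises $|\widehat\Psi_i|$ and $\Psi(X_i,\cdot)$ has a root, $|\Psi(X_i,\widetilde\theta_i)|$ is at most twice the left side. By (H3),
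$$|\widetilde\theta_i-\theta_\psi(X_i)|\le K\big(b_i^\beta+Z_i^{b_i}\big). \tag{5.8}$$

Take the constant in the definition of a bad index large enough. Then a bad index is either unresolved at scale $b$, or satisfies $Z_i^{2^{-j}b}>3K_0\lambda b^\beta$ for some $j\ge0$. By Lemma 5.2(a), at most $2K_0b^{-2\beta}M(E,b)$ indices of the first kind have $X_i\in E$.

For the second kind, apply Lemma 5.4 at scale $2^{-j}b$ with $\lambda2^{j\beta}$ in place of $\lambda$. Since $M(S,2^{-j}b)\le2^{jd+1}M(S,b)$, their expected number is at most
$$K_\kappa\lambda^{-\kappa}\min\{n,\ b^{-2\beta}M(S,b)\}\sum_{j\ge0}2^{j(d+2\beta-\kappa\beta)}.$$
We may assume $\kappa>3+d/\beta$, so the series converges. ∎

**Proof of Theorem 3.5.** Call $\widetilde\theta^{(k)}$ bad if $b^{(k)}>b$ or its error exceeds $K\lambda b^\beta$. Let $\Omega_n(b,\lambda)$ be the event that at least half of the $m$ forecasts in (2.4) are bad. Stationarity, Markov's inequality and (3.2) give
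$$\mathbb P\big(\{X_0\in E\}\cap\Omega_n(b,\lambda)\big)\le\frac{KM(E,b)}{nb^{2\beta}}+K_\kappa\lambda^{-\kappa}\min\Big\{1,\frac{M(S,b)}{nb^{2\beta}}\Big\}. \tag{5.9}$$
Outside $\Omega_n(b,\lambda)$, the median satisfies $\Delta_n\le K\lambda b^\beta$.

(i) Take $E=S$ and $\lambda=2$, and let $b^\beta$ be comparable to $\eta$. This proves the tail bound for small $\eta$. It extends to all $\eta$ because $\Delta_n$ is at most the length of $\Theta$. Integration gives the mean square bound, since $2+D/\beta>2$. The estimator is constant for $2^k\le n<2^{k+1}$, so (5.7) and the Borel–Cantelli lemma give the almost sure statement.

(ii) Take $E=E_c$ and use (5.6). With $b\asymp\lambda n^{-1/(2\beta+D)}$, the right side of (5.9) tends to $0$ as $\lambda\to\infty$, uniformly in large $n$. This is the bound in probability.

For the almost sure bound, take $n=2^k$ and
$$b\asymp\big(k^{1+\varepsilon}2^{-k}\big)^{1/(2\beta+D)},\qquad\lambda=k^\varepsilon,\qquad\kappa=2/\varepsilon. \tag{5.10}$$
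Then (5.9) is summable in $k$. Since $\varepsilon$ and $c$ are arbitrary, the result follows. ∎

**Proof of Theorem 3.6.** Let $\rho=2^{-d/D}\le1/2$. Let $\mu$ be the law of $(1-\rho)\sum_{k\ge1}\rho^{k-1}\xi_k$, where the *digits* $\xi_k$ are independent and uniform on $\{0,1\}^d$.

Fixing the first $k$ digits confines the point to a cylinder $Q=x_Q+\rho^k[0,1]^d$ of mass $2^{-dk}=\rho^{kD}$. Cylinders of the same level have disjoint interiors. The support of $\mu$ therefore lies in some $E_c$, and (C$_D$) follows from (5.6).

*Step 1: a testing bound.* Choose a smooth $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$, with $\mu\{\varphi=1\}\ge1/2$. Take fair signs $\varsigma_Q$, independent of each other and of the design, and put
$$f=c_1\sum_{k\ge1}\rho^{k\beta}\sum_{Q\text{ of level }k}\varsigma_Q\,\varphi\big((\cdot-x_Q)/\rho^k\big).$$
At distance $h$, the Taylor remainder of the $k$th term is $O(\rho^{k(\beta-q-1)}h^{q+1})$ if $\rho^k\ge h$, and $O(\rho^{k(\beta-q)}h^q)$ otherwise. For non-integer $\beta$ these sum to $O(h^\beta)$. Hence $\|f\|_\beta\le1/4$ for small $c_1$. If only one level is kept, this holds for every $\beta$.

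Put $N_k=\lceil\rho^{-2k\beta}\rceil$ in the noisy experiment and $N_k=1$ in the other. In both cases $N_k2^{dk}\asymp\rho^{-k\beta a}$. Let $Q$ be the level $k$ cylinder of $X_0$, and suppose that the design satisfies
$$\varphi\big((X_0-x_Q)/\rho^k\big)=1,\qquad\#\{1\le j\le n:X_{-j}\text{ has the first }k\text{ digits of }X_0\}<N_k. \tag{5.11}$$

Condition on the design and on all signs except $\varsigma_Q$. The two possible values of $f(X_0)$ differ by $2c_1\rho^{k\beta}$. In the noise-free experiment the two laws of the data coincide. In the noisy one, their Kullback–Leibler divergence is at most $22c_1^2$, which is at most $1/2$ for small $c_1$. Their total variation distance is then at most $1/2$. So, given a design satisfying (5.11),
$$|\widehat f_n-f(X_0)|\ge c_1\rho^{k\beta}\quad\text{with probability at least }1/4. \tag{5.12}$$

*Step 2: proof of (i).* Keep only the least level $k$ with $N_k2^{dk}\ge2n$. Then $\rho^{k\beta}\asymp n^{-1/a}$. By Markov's inequality, conditionally on $X_0$, the second condition in (5.11) has probability at least $1/2$. So (5.11) has probability at least $1/4$, and (5.12) gives (i).

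*Step 3: choice of levels for (ii).* We construct the digits of the design in independent blocks $(k_{j-1},k_j]$, starting from $k_0=0$. Fix $j$, and suppose that $k_{j-1}$ has been chosen. For $k>k_{j-1}$ put
$$n(k)=\min\{n:r_n\le\rho^{k\beta}/j\},\qquad\tau_k=N_k2^{d(k-k_{j-1})},\qquad m_k=\max\{n(k),\tau_k\}.$$
The $n(k)$ are finite, because divergence of the series forces $r_n\to0$.

The terms $n^{-2}r_n^{-a}$ with $n(k)\le n<n(k+1)$ sum to at most $2j^a\rho^{-(k+1)\beta a}/n(k)$. Therefore $\sum_k\tau_k/n(k)=\infty$, and so $\sum_k\tau_k/m_k=\infty$.

For each $l$, keep only the largest $k$ with $m_k\in[2^l,2^{l+1})$. Since $\tau_{k+1}\ge2\tau_k$, the sum over the kept levels still diverges. Its terms are at most $1$. We can thus choose a finite set $\mathcal K$ of kept levels with
$$1\le\sum_{k\in\mathcal K}\frac{\tau_k}{m_k}\le2,\qquad\sum_{k'\in\mathcal K,\,k'\ge k}\frac{m_k}{m_{k'}}\le3\quad(k\in\mathcal K). \tag{5.13}$$
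Set $k_j=\max\mathcal K$.

*Step 4: the design.* A *word* is a value of the digits in block $j$. A *sweep of level $k$* passes through all the words whose digits after position $k$ are zero, and holds each for $N_k$ steps. It lasts $\tau_k$ steps.

At each time and for each $k\in\mathcal K$, independently, start a sweep of level $k$ with probability $1/(10m_k)$. Let $z_t$ be the current word of the highest-level sweep in progress at time $t$, taking the most recent one in case of a tie. Put $z_t=0$ if there is none.

Independently, let $y_t$ be a stationary process of uniform words. At each step it is redrawn with a small positive probability and otherwise stays fixed. Choose this probability so that, with probability at least $1/2$, no redraw occurs in $[-m_{k_j},0]$.

The digits of $X_t$ in block $j$ are $y_t+z_t$ modulo $2$. The design is a stationary function of an i.i.d. sequence, so it is ergodic. The point $X_0$ has law $\mu$ and is independent of all sweeps and redraw times.

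*Step 5: conclusion.* For $k\in\mathcal K$, let $\mathcal A_k$ be the event that:

- exactly one sweep of level at least $k$ meets $[-m_k,0]$;
- this sweep has level $k$ and is in progress at time $0$;
- the digit of $z_0$ at position $k$ is nonzero.

These events are disjoint. At least $\tau_k/2$ starting times satisfy the last two requirements. By (5.13), the expected number of sweeps of level at least $k$ meeting $[-m_k,0]$ is
$$\sum_{k'\in\mathcal K,\,k'\ge k}\frac{\tau_{k'}+m_k}{10m_{k'}}\le\frac12 .$$
Hence $\mathbb P(\mathcal A_k)\ge\tau_k/(40m_k)$, and $\sum_k\mathbb P(\mathcal A_k)\ge1/40$.

Suppose that $\mathcal A_k$ occurs and that there is no redraw in $[-m_{k_j},0]$. Sweeps of lower level leave the digit of $z_t$ at position $k$ equal to zero. So a point $X_t$ with $-m_k\le t<0$ can share the first $k$ digits of $X_0$ only during the current hold of $N_k$ steps. The second condition of (5.11) thus holds with $n=n(k)$. The first holds with conditional probability at least $1/2$.

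Since $\rho^{k\beta}\ge j\,r_{n(k)}$, (5.12) gives
$$\mathbb P\Big(\sup_n|\widehat f_n-f(X_0)|/r_n\ge c_1j\Big)\ge\frac1{40}\cdot\frac12\cdot\frac12\cdot\frac14=\frac1{640}.$$
This holds for every $j$. The supremum, and hence the limit superior, is infinite with probability at least $1/640$. By Fubini's theorem the same is true for some fixed choice of signs. ∎

**Proof of Theorem 3.7.** Consider the sequential intervals $\widetilde\theta_i\pm H(b_i)$. If $b_i=1$, the interval contains $\Theta$ once $u\ge K$.

Suppose that $b_i=2^{-l}$ and that the interval misses $\theta_\psi(X_i)$. For large $u$, (5.8) gives $Z_i^{2^{-l}}>3K_0\lambda_l2^{-l\beta}$, with $\lambda_l=u(l+1)^\varepsilon/K\ge2$. We may assume $\kappa\ge2/\varepsilon$. By Lemma 5.4, the expected number of misses among $i\le m$ is at most
$$K_\kappa\,m\,u^{-\kappa}\sum_l(l+1)^{-\varepsilon\kappa}\le K_{\kappa,\varepsilon}\,m\,u^{-\kappa}.$$
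If $I_n$ misses $\theta_\psi(X_0)$, then so do at least half of the $m$ intervals defining it. Stationarity and Markov's inequality give the coverage bound.

Outside $\Omega_n(b,\lambda)$, the length of $I_n$ is at most
$$2K\lambda b^\beta+2\sup_{b'\le b}H(b'). \tag{5.14}$$
The choice $b\asymp\lambda n^{-1/(2\beta+D)}$ in (5.9), with $E=E_c$, gives the bound on the length. ∎

**Proof of Corollary 3.8.** For $\beta'\le\beta$ we have $\|f\|_{\beta'}\le K\|f\|_\beta$, because (2.1) bounds the coefficients of $J_xf$. All the constants above can be chosen uniformly for exponents in $[\beta_1,\beta_2]$.

Apply Theorem 3.7 with $\kappa=3/\varepsilon$. With probability $1-O(k^{-2})$, all the $O(k)$ intervals with exponent at most $\beta$ contain $\theta_\psi(X_0)$. On this event $\check\theta_n$ lies in each of them. In particular it lies in the one whose exponent $\beta'$ belongs to $(\beta-1/k,\beta]$.

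Take $b$ and $\lambda$ as in (5.10). Then $b^{-2\beta'}\le b^{-2\beta}$ and $b^{\beta'}=O(b^\beta)$. By (5.9) and (5.14), on $\{X_0\in E_c\}$ that interval has length $O(k^{2\varepsilon}b^\beta)$, outside an event whose probability is summable in $k$. The Borel–Cantelli lemma, followed by $c\downarrow0$, completes the proof. ∎
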